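\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{parskip,fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[sort&compress,square,numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\allowdisplaybreaks

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
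\newtheorem{assumption}{Assumption}

\title{Wasserstein Distributionally Robust Learning on Arbitrary Streams:\\ Exact Competitive Ratio and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well an online learner can compete with offline Wasserstein distributionally robust optimization (DRO) when the data stream is arbitrary. The learner pays the worst-case loss of its own decisions over all perturbations of the stream with average transport cost $\rho$. For nonnegative convex losses, the optimal competitive ratio is exactly $e/(e-1)$. When the loss is concave in the data and $L$-Lipschitz at the offline optimum, the minimax average regret is asymptotically $\gamma_p L\rho^{1/p}$. The constant $\gamma_p$ is explicit for every Wasserstein order $p$, with $\gamma_1=1/e$ and $\gamma_2\approx0.083$. Both limits are attained, up to a dimension-free $O(1/\sqrt T)$ term, with one projected subgradient step per observation.
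\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a decision $x_t\in\cX\subseteq\RR^n$, observes $\hat z_t\in\cZ\subseteq\RR^m$, and pays $\ell(x_t,\hat z_t)$. Its basic guarantee needs no statistical assumption. On every stream of length $T$, projected subgradient steps achieve an average loss within $O(1/\sqrt T)$ of the value of empirical risk minimization in hindsight \citep{zinkevich}.

Wasserstein distributionally robust optimization (DRO) is used when the recorded data may differ from the outcomes that determine the loss \citep{mohajerin}. Let $\hat\bP_T=\frac1T\sum_{t=1}^T\delta_{\hat z_t}$, and let $\bB^p_\rho(\hat\bP_T)=\{\bQ\in\cP(\cZ):\W_p^p(\bQ,\hat\bP_T)\le\rho\}$, where $\W_p$ is the Wasserstein distance of order $p\in[1,\infty)$. The offline robust value is
\begin{equation}\label{eq:offline}
V_\rho:=\min_{x\in\cX}\ \sup_{\bQ\in\bB^p_\rho(\hat\bP_T)}\EE_{\bQ}[\ell(x,z)].
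\end{equation}
An online learner that faces the same perturbations incurs the \emph{robust loss}
\begin{equation}\label{eq:robust}
\cR_\rho(x_{1:T}):=\sup_{\bQ_1,\dots,\bQ_T\in\cP(\cZ)}\left\{\frac1T\sum_{t=1}^T\EE_{\bQ_t}[\ell(x_t,z)]\ :\ \frac1T\sum_{t=1}^T\EE_{\bQ_t}\big[\norm{z-\hat z_t}^p\big]\le\rho\right\}.
\end{equation}
This is the most that its decisions can have cost if the true outcomes lie within average transport cost $\rho$ of the recorded ones. For a constant decision it is the objective of \eqref{eq:offline}, and for $\rho=0$ it is the loss of OCO.

Chen, Fattahi and Shafiee \citep{cfs} asked whether a learner limited to one first-order step per observation can compete with offline Wasserstein DRO. For i.i.d.\ data, they proved that the averaged iterate of a best-response scheme converges to the population robust optimum. Their result does not cover the loss \eqref{eq:robust} incurred along the way. Nor does it cover the non-stationary streams, such as daily demand in calendar order, for which one most wants a robust online method. This leads to the question studied here:
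\begin{quote}
\emph{On an arbitrary stream, how close can the robust loss of an online learner come to the offline value \eqref{eq:offline}, and does one first-order step per observation suffice to get there?}
\end{quote}

\subsection{Summary of Contributions}

The transport budget in \eqref{eq:robust} is shared by all rounds, so an adversary can spend all of it on a short period in which the decisions were fragile. This rules out vanishing regret. We compute the unavoidable loss exactly and attain it with a simple algorithm. In each round, the algorithm perturbs the newest observation at a given price per unit of transport, takes one projected subgradient step, and updates the price.

\begin{enumerate}[label=$\diamond$]
\item For nonnegative convex losses, the algorithm guarantees $\cR_\rho(x_{1:T})\le\frac{e}{e-1}V_\rho+O(1/\sqrt T)$ on every stream, and no randomized learner has a smaller ratio (Corollary~\ref{cor:ratio}). Only continuity in $z$ is needed. Theorem~\ref{thm:frontier} gives the exact tradeoff between the ratio, an additive loss, and an enlargement of the benchmark's radius.
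\item Suppose the loss at an offline optimum has regularity $L$, measured by the seminorms used in \citep{cfs}. For $p=1$, and for $p>1$ if the loss is concave in $z$, the minimax regret is asymptotically $\gamma_pL\rho^{1/p}$ (Theorem~\ref{thm:regret}), where
\begin{equation}\label{eq:gamma}
\gamma_p:=\max_{\theta\ge1}\ (\theta^{1/p}-1)\,e^{-\omega(\theta-1)},\qquad \omega:=\Big(\frac{p}{p-1}\Big)^{p-1}\quad(\omega:=1\text{ if }p=1).
\end{equation}
In particular, $\gamma_1=1/e$ and $\gamma_2=\frac{\sqrt2-1}{2}e^{1/2-\sqrt2}$. For piecewise concave losses with $p>1$, we determine the constant only up to a factor $9/e$ (Corollary~\ref{cor:piecewise}).
\item On i.i.d.\ streams, the minimax regret has order $T^{-1/3}$ (Theorem~\ref{thm:iid}). However, every learner that is consistent on such streams, including that of \citep{cfs}, has an unbounded competitive ratio on streams with one change point (Proposition~\ref{prop:both}).
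\end{enumerate}

\subsection{Related Work}

\paragraph{Online Wasserstein DRO.}
The methods of \citep{cfs} and \citep{wang} update a decision against a ball around the running empirical distribution or a compressed version of it. Both are developed for i.i.d.\ data, and neither bounds \eqref{eq:robust}. An efficient oracle for such balls is given in \citep{cfs2}. Gradient steps at a single perturbed observation are used with a fixed multiplier in \citep{sinha}, and with stochastic gradient updates of the multiplier in \citep{bmz}. Our decision step is the same as theirs, and our contribution is the control of the multiplier. We know of no earlier optimal guarantee for \eqref{eq:robust} on arbitrary streams.

\paragraph{Risk-Sensitive Online Learning.}
The closest precedent for our lower bounds is due to Even-Dar, Kearns and Wortman \citep{ekw}, who showed that vanishing regret is impossible for the mean-variance and Sharpe criteria on adversarial streams. Related obstructions arise under long-term constraints and budgets \citep{mty,balseiro}. The method of \citep{csdl} aims to keep the empirical conditional value-at-risk (CVaR) at a prescribed level. The exponent in Theorem~\ref{thm:iid} also appears in mean-variance bandits \citep{sani,vakili}, and our explore-then-commit upper bound follows that line of work.

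\paragraph{Competitive Analysis.}
The ratio $e/(e-1)$ is classical for ski rental \citep{karlin} and its additive multislope extension \citep{lotker}. From this literature we borrow exponential prices and thresholds \citep{karlin,bjn}, memoryless stopping times for lower bounds, and the variational derivation of sharp constants \citep{devanur}. In ski rental the offline optimum is known at all times. Here it is a minimax value over a convex set of any dimension, and the algorithm sees one subgradient per round, after it has acted. Proposition~\ref{prop:price} shows that the suffixes of the algorithm's own trajectory contain enough information about this value.

\subsection{Notation and Outline}

The norm $\norm{\cdot}$ is Euclidean, $[T]=\{1,\dots,T\}$, $y_+=\max\{y,0\}$, and $\Pi_C$ is the projection onto $C$. The set of Borel probability measures on $\cZ$ is $\cP(\cZ)$. We fix $p\in[1,\infty)$ and $\rho>0$, set $r=\rho^{1/p}$, and define $q\in(1,\infty]$ by $1/p+1/q=1$. For a constant sequence we write $\cR_\rho(x)$, and $x^\star$ denotes a minimizer in \eqref{eq:offline}.

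Section~\ref{sec:setup} states the assumptions and the algorithm. Section~\ref{sec:analysis} presents the price rules, their guarantees and the matching lower bounds. The appendix contains the proofs.

\section{Problem Setup}\label{sec:setup}

An \emph{instance} is a triple $(\cX,\cZ,\ell)$, and a \emph{stream} is any sequence $\hat z_{1:T}\in\cZ^T$. A \emph{learner} knows the instance, $p$, $\rho$ and $T$. It chooses $x_t$ measurably from $\hat z_1,\dots,\hat z_{t-1}$ and its own randomness.

\begin{assumption}[Regularity]\label{asp:reg}~
\begin{enumerate}
\item The sets $\cX$ and $\cZ$ are convex and compact, with diameters $D_\cX>0$ and $D_\cZ$.
\item The loss $\ell$ is continuous, nonnegative and convex in $x$, with subgradients $\partial_x\ell(x,z)$ of norm at most $G_\cX>0$.
\end{enumerate}
\end{assumption}

Nonnegativity gives meaning to competitive ratios. For additive regret it is no restriction, since we may add a constant to $\ell$. The next assumption is needed only for the upper bounds of Section~\ref{sec:regular} with $p>1$. All our hard instances satisfy it with $K\le2$.

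\begin{assumption}[Piecewise Structure]\label{asp:piece}
We have $\ell=\max_{k\in[K]}\ell_k$, where each $\ell_k(x,\cdot)$ is concave and differentiable.
\end{assumption}

For a price $\mu\ge0$, define
\[
h(x,\hat z,\mu):=\max_{z\in\cZ}\big\{\ell(x,z)-\mu\norm{z-\hat z}^p\big\},\qquad F_\rho(x,\mu):=\mu\rho+\frac1T\sum_{t=1}^Th(x,\hat z_t,\mu).
\]
The function $h$ is continuous, nonnegative and nonincreasing in $\mu$.

\begin{lemma}[Duality]\label{lem:dual}
Under Assumption~\ref{asp:reg}, for all $x_{1:T}$, $x$ and $\mu\ge0$,
\[
\cR_\rho(x_{1:T})\le\mu\rho+\frac1T\sum_{t=1}^Th(x_t,\hat z_t,\mu),\qquad \cR_\rho(x)=\sup_{\bQ\in\bB^p_\rho(\hat\bP_T)}\EE_\bQ[\ell(x,z)]=\min_{\mu'\ge0}F_\rho(x,\mu').
\]
\end{lemma}

\begin{assumption}[Single-Point Oracle]\label{asp:oracle}
An oracle $\cO(x,\hat z,\mu)$ returns a maximizer in the definition of $h(x,\hat z,\mu)$.
\end{assumption}

Under Assumption~\ref{asp:piece}, a call consists of $K$ concave maximizations over $\cZ$, so its cost does not grow with the stream. Algorithm~\ref{alg:main} makes one call per round. Its price rule is specified in the next section.

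\begin{algorithm}[ht]
\caption{\texttt{Rising-Price Best-Response}}\label{alg:main}
\begin{algorithmic}
\REQUIRE $x_1\in\cX$, step size $\eta=D_\cX/(G_\cX\sqrt T)$, a price rule with initial price $\lambda_1$
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and observe $\hat z_t$.
\STATE Compute $z_t=\cO(x_t,\hat z_t,\lambda_t)$, and record $u_t=\ell(x_t,z_t)$ and $c_t=\norm{z_t-\hat z_t}^p$.
\STATE Set $x_{t+1}=\Pi_\cX\big(x_t-\eta\,\partial_x\ell(x_t,z_t)\big)$.
\STATE Compute $\lambda_{t+1}$ from the scalars $(u_s,c_s)_{s\le t}$ by the price rule.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}

We compare $\cR_\rho(x_{1:T})$ with $V_\rho$ through their ratio and through the regret
\[
\Reg_T:=\cR_\rho(x_{1:T})-V_\rho.
\]
Our bounds for Algorithm~\ref{alg:main} hold on every stream, and hence against adaptive adversaries. The lower bounds use streams fixed in advance. The decision step enters the analysis only through a standard estimate \citep{zinkevich}.

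\begin{lemma}\label{lem:ogd}
Under Assumptions~\ref{asp:reg} and~\ref{asp:oracle}, for every price rule, $x\in\cX$ and $j\in[T]$,
\[
\sum_{t=j}^Tu_t\le\sum_{t=j}^T\ell(x,z_t)+G_\cX D_\cX\sqrt T.
\]
\end{lemma}

\subsection{General Losses}

There are three natural ways to relax the benchmark: multiply it by $\alpha$, enlarge its radius by a factor $\kappa$, or add a constant. The scale of the constant is set by the offline multiplier. For $\Lambda\in(0,\infty]$, we therefore define
\[
V^\Lambda_\rho:=\min\{F_\rho(x,\mu):x\in\cX,\ \mu\in\RR,\ 0\le\mu\le\Lambda\}.
\]
By Lemma~\ref{lem:dual}, $V^\Lambda_\rho=V_\rho$ whenever the offline problem has an optimal multiplier at most $\Lambda$. In particular, $V_\rho^\infty=V_\rho$. Throughout, $\alpha\ge1$, $\beta\ge0$ and $\kappa>0$. If $\Lambda=\infty$, we require $\beta=0$ and set $\beta\Lambda=0$.

The price rule is guided by two estimates. First, if the prices never decrease, Lemma~\ref{lem:dual} gives
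\begin{equation}\label{eq:cert}
T\,\cR_\rho(x_{1:T})\le\rho T\lambda_{T+1}+\sum_{t=1}^T(u_t-\lambda_tc_t).
\end{equation}
Second, by Lemma~\ref{lem:ogd}, every suffix of the perturbed stream hurts each fixed decision almost as much as it hurt the learner. We collect these lower estimates of the offline value in the functions
\[
S_t(\mu):=\max_{1\le j\le t+1}\ \sum_{s=j}^t(u_s-\mu c_s),\qquad W_t(\theta):=\min_{0\le\mu\le\Lambda}\big\{\theta B\mu+S_t(\mu)\big\}\quad(\theta\ge0),
\]
where $B:=\rho T+D_\cZ^p$ and an empty sum is zero. The rule is
\begin{equation}\label{eq:ruleA}
\lambda_1=\beta\Lambda,\qquad\lambda_{t+1}=\frac{B\lambda_t+\alpha\big(W_t(\kappa)-W_{t-1}(\kappa)\big)-u_t}{B-c_t}.
\end{equation}
The value $W_t(\kappa)$ is determined by the lower convex hull of the planar points $\sum_{s\le j}(c_s,u_s)$, $0\le j\le t$. These points arrive in sorted order, so an update takes amortized time $O(\log T)$.

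Rule \eqref{eq:ruleA} sets the highest price that the current estimate of the benchmark can pay for. The main step is to show that this price never has to fall.

\begin{proposition}\label{prop:price}
Suppose Assumptions~\ref{asp:reg} and~\ref{asp:oracle} hold and $\alpha(1-e^{-\kappa})+\beta=1$. Then the prices \eqref{eq:ruleA} are nonnegative and nondecreasing, and
\[
T\,\cR_\rho(x_{1:T})\le\alpha W_T(\kappa)+\beta\Lambda B.
\]
\end{proposition}

The condition on $(\alpha,\beta,\kappa)$ is exactly the boundary of what any learner can achieve.

\begin{theorem}\label{thm:frontier}
Fix $p\ge1$, $\rho>0$ and $(\alpha,\beta,\kappa,\Lambda)$ as above.

\textbf{(i) Upper bound.} Suppose Assumptions~\ref{asp:reg} and~\ref{asp:oracle} hold and $\alpha(1-e^{-\kappa})+\beta=1$. On every stream, Algorithm~\ref{alg:main} with rule \eqref{eq:ruleA} satisfies
\[
\cR_\rho(x_{1:T})\le\Big(1+\frac{D_\cZ^p}{\rho T}\Big)\big(\alpha V^\Lambda_{\kappa\rho}+\beta\Lambda\rho\big)+\frac{\alpha G_\cX D_\cX}{\sqrt T}.
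\]

\textbf{(ii) Lower bound.} Suppose $\alpha(1-e^{-\kappa})+\beta<1$. There is an instance satisfying Assumptions~\ref{asp:reg}--\ref{asp:oracle}, with $n=1$, $m=2$ and $K\le2$, on which every learner has
\[
\liminf_{T\to\infty}\ \sup_{\hat z_{1:T}}\Big\{\EE[\cR_\rho(x_{1:T})]-\alpha V^\Lambda_{\kappa\rho}-\beta\Lambda\rho\Big\}>0.
\]
\end{theorem}

If $\alpha(1-e^{-\kappa})+\beta>1$, part (i) applies after decreasing $\alpha$ or $\beta$. The choice $\beta=0$, $\Lambda=\infty$ needs no knowledge of the offline solution and gives the following result.

\begin{corollary}\label{cor:ratio}
The smallest $\alpha$ such that $\EE[\cR_\rho(x_{1:T})]\le\alpha V_{\kappa\rho}+o(1)$ can be achieved, uniformly over streams, on every instance satisfying Assumptions~\ref{asp:reg} and~\ref{asp:oracle} is $1/(1-e^{-\kappa})$. In particular, for every $p$ and $\rho$, the optimal competitive ratio against offline Wasserstein DRO is $e/(e-1)$.
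\end{corollary}

Thus no fixed enlargement of the benchmark's radius restores vanishing regret, although the excess decays exponentially in $\kappa$.

The proof of part (i) applies unchanged to any transport cost with values in $[0,D_\cZ^p]$ that vanishes on the diagonal, and to losses that vary with $t$. For example, take $\cZ=[0,1]$, $\hat z_t=0$, $p=1$, $\rho\le1$ and $\ell_t(x,z)=zf_t(x)$ with nonnegative convex Lipschitz $f_t$. Then $\cR_\rho(x_{1:T})/\rho$ is the average of the worst $\rho$-fraction of the losses $f_t(x_t)$. The algorithm is therefore also $e/(e-1)$-competitive for the empirical CVaR.

\subsection{Regular Optimal Decisions}\label{sec:regular}

We next bound the regret by the regularity of the loss at $x^\star$ alone. Following \citep{cfs}, with the empirical distribution in place of the population, define
\[
L(x):=\begin{cases}\text{the Lipschitz constant of }\ell(x,\cdot),&p=1,\\[0.5ex]
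\Big(\frac1T\sum_{t=1}^T\max_{k\in[K]}\norm{\nabla_z\ell_k(x,\hat z_t)}^q\Big)^{1/q},&p>1.\end{cases}
\]
This seminorm controls the sensitivity to the radius. Related estimates appear in \citep{gck,cfs}.

\begin{lemma}\label{lem:radius}
Suppose Assumption~\ref{asp:reg} holds, together with Assumption~\ref{asp:piece} if $p>1$. For $0\le\rho_1<\rho_2$,
\[
\cR_{\rho_2}(x)-\cR_{\rho_1}(x)\le L(x)\big(\rho_2^{1/p}-\rho_1^{1/p}\big).
\]
\end{lemma}

For concave losses and $p>1$, concentrating the budget on a few rounds has diminishing returns, and \eqref{eq:cert} is no longer sharp. The optimal price depends only on the fraction of the budget that the oracle has spent. Let $\theta^\star>1$ attain the maximum in \eqref{eq:gamma}, and set
\[
\theta_-:=\frac1{q\omega},\qquad\theta_+:=\theta_-+\theta^\star-1,\qquad\sigma(\theta):=(\theta^\star)^{-1/q}\exp\Big(\omega\big(\Pi_{[\theta_-,\theta_+]}(\theta)-\theta_+\big)\Big).
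\]
The schedule $\sigma$ is constant, then exponential, then constant again, with values in $(0,1]$. Given $L>0$, the rule is
\begin{equation}\label{eq:ruleB}
\lambda_t=\frac{Lr}{p\rho}\,\sigma(b_{t-1}),\qquad b_t:=\frac1{\rho T}\sum_{s=1}^tc_s.
\end{equation}

\begin{lemma}\label{lem:schedule}
Let $N(\theta):=(\int_0^\theta\sigma^q)^{1/q}$ if $p>1$, and $N(\theta):=\sigma(\theta)$ if $p=1$. For all $\theta\ge0$,
\[
N(\theta)-\int_0^\theta\sigma+(\theta^{1/p}-1)_+\le\gamma_p.
\]
Moreover, $N=\sigma/\omega$ on $[\theta_-,\theta_+]$, and $N(\theta^\star)=\sigma(\theta_+)$.
\end{lemma}

In units of $Lr$, the first two terms bound what an adversary gains by replacing the oracle's perturbations with its own. The third bounds the extra loss of $x^\star$ when the oracle has overspent the budget.

\begin{theorem}\label{thm:regret}
Fix $p\ge1$, $\rho>0$ and $L>0$.

\textbf{(i) Upper bound.} Suppose Assumptions~\ref{asp:reg} and~\ref{asp:oracle} hold. If $p>1$, suppose also that Assumption~\ref{asp:piece} holds with $K=1$. On every stream with $L(x^\star)\le L$, Algorithm~\ref{alg:main} with rule \eqref{eq:ruleB} satisfies
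\[
\Reg_T\le\Big(\gamma_p+\frac{D_\cZ^p}{\rho T}\Big)L\rho^{1/p}+\frac{G_\cX D_\cX}{\sqrt T}.
\]

\textbf{(ii) Lower bound.} For every $\gamma<\gamma_p$, there is an instance satisfying these assumptions, with $n=1$, $m=2$ and every $\ell(x,\cdot)$ linear and $L$-Lipschitz, on which every learner has
\[
\liminf_{T\to\infty}\ \sup_{\hat z_{1:T}}\ \EE[\Reg_T]\ge\gamma L\rho^{1/p}.
\]
\end{theorem}

With several concave pieces, Theorem~\ref{thm:frontier} still gives the correct order in $L$, $\rho$ and $p$.

\begin{corollary}\label{cor:piecewise}
Suppose Assumptions~\ref{asp:reg}--\ref{asp:oracle} hold with any $K$. On every stream with $L(x^\star)\le L$, rule \eqref{eq:ruleA} with $\alpha=\kappa=1$, $\beta=1/e$ and $\Lambda=Lr/(p\rho)$ gives
\[
\Reg_T\le\frac{L\rho^{1/p}}{ep}+\frac{G_\cX D_\cX}{\sqrt T}+O(1/T).
\]
The constant in the lower bound of Theorem~\ref{thm:regret} satisfies $\gamma_p>1/(9p)$.
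\end{corollary}

We leave open the exact constant in this normalization when $p>1$ and $K\ge2$.

\subsection{Independent Observations}

On i.i.d.\ streams the regret can vanish, but more slowly than in OCO. A learner that revises its decision as data accumulate allows the adversary to shift budget between the early and late rounds.

\begin{theorem}\label{thm:iid}
Suppose the observations are i.i.d.\ from an unknown distribution.

\textbf{(i) Upper bound.} Under Assumptions~\ref{asp:reg} and~\ref{asp:oracle}, there is a learner with $\EE[\Reg_T]\le CT^{-1/3}$, where $C$ depends only on $G_\cX D_\cX$, $\max\ell$ and $D_\cZ^p/\rho$.

\textbf{(ii) Lower bound.} Let $\cX=[0,1]$, $\cZ=[-2r,2r]$ and $\ell(x,z)=2r+xz$. For every learner and $T\ge8$, some distribution gives $\EE[\Reg_T]\ge rT^{-1/3}/(128p)$.
\end{theorem}

Algorithm~\ref{alg:main} uses the horizon and need not be consistent on i.i.d.\ data. Both features are necessary for a bounded ratio. Write $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.

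\begin{proposition}\label{prop:both}
For every $\alpha\ge1$, there is an instance satisfying Assumptions~\ref{asp:reg}--\ref{asp:oracle} on which
\[
\limsup_{T\to\infty}\ \sup_{\hat z_{1:T}}\big\{\EE[\cR_\rho(x_{1:T})]-\alpha V_\rho\big\}>0
\]
for every learner that either \textup{(a)} has $\EE[\cR_\rho(\bar x_T)]-V_\rho\to0$ on all constant streams, or \textup{(b)} does not use $T$. Streams with at most one change point suffice.
\end{proposition}

A constant stream is i.i.d.\ from a Dirac measure. Case (a) therefore includes the algorithm of \citep{cfs} with vanishing oracle error. Case (b) includes re-solving the offline problem after every observation.

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}
Integrating $\ell(x_t,z)\le h(x_t,\hat z_t,\mu)+\mu\norm{z-\hat z_t}^p$ against $\bQ_t$ and averaging gives the inequality. A coupling of $\hat\bP_T$ with some $\bQ$ corresponds to a family of conditional laws $\bQ_t$ with $\bQ=\frac1T\sum_t\bQ_t$, which gives the first equality. The second is the strong duality of \citep[Theorem~1]{bm}, which applies because $\ell(x,\cdot)$ and the transport cost are continuous on a compact set. The minimum is attained since $F_\rho$ is continuous and $F_\rho(x,\mu)\ge\mu\rho$.\qed

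\subsection{Proof of Lemma~\ref{lem:ogd}}
By convexity and nonexpansiveness of the projection,
\[
u_t-\ell(x,z_t)\le\langle\partial_x\ell(x_t,z_t),x_t-x\rangle\le\frac{\norm{x_t-x}^2-\norm{x_{t+1}-x}^2}{2\eta}+\frac{\eta G_\cX^2}{2}.
\]
The sum over $t=j,\dots,T$ is at most $D_\cX^2/(2\eta)+\eta G_\cX^2T/2=G_\cX D_\cX\sqrt T$.\qed

\subsection{Proof of Proposition~\ref{prop:price}}
Let $P_t:=\sum_{s=1}^t(u_s-\lambda_{s+1}c_s)$. Note that $B-c_t\ge\rho T>0$ and $W_0\equiv0$. Summing \eqref{eq:ruleA} after clearing its denominator gives
\begin{equation}\label{eq:balance}
B\lambda_{t+1}+P_t=\alpha W_t(\kappa)+\beta\Lambda B\qquad(t\ge0).
\end{equation}

\paragraph{Step 1 (A potential):}
The function $S_t$ is piecewise linear, nonnegative and nonincreasing. Hence the minimum defining $W_t(\theta)$ is attained at a point $\mu_t(\theta)$ of a finite set that does not depend on $\theta$. If $\beta>0$, we choose $\mu_t(0)=\Lambda$. It follows that $W_t$ is nonnegative, concave and piecewise linear on $[0,\infty)$, with supergradient $B\mu_t(\theta)$ at $\theta$. In particular, $\mu_t$ is nonincreasing, and $W_t'=B\mu_t$ outside a finite set.

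Let $w$ be the measure on $[0,\kappa]$ with an atom of mass $\beta$ at $0$ and density $\alpha e^{\theta-\kappa}$ on $(0,\kappa)$. By hypothesis, it is a probability measure. Define
\[
\Phi_t:=\int W_t\dd w,\qquad\bar\mu_t:=\int\mu_t\dd w\ge\mu_t(\kappa)\ge0.
\]
Since $e^\theta(W_t+W_t')$ is the derivative of $e^\theta W_t$, and $\beta-\alpha e^{-\kappa}=1-\alpha\le0$,
\begin{equation}\label{eq:parts}
\Phi_t+B\bar\mu_t=\alpha W_t(\kappa)+\beta\Lambda B+(\beta-\alpha e^{-\kappa})W_t(0)\le\alpha W_t(\kappa)+\beta\Lambda B.
\end{equation}
Extending a suffix by one round shows that $S_t(\mu)\ge S_{t-1}(\mu)+u_t-\mu c_t$. As in the be-the-leader argument \citep{kv}, we evaluate this at $\mu_t(\theta)$ and obtain
\begin{equation}\label{eq:btl}
W_t(\theta)\ge W_{t-1}(\theta)+u_t-\mu_t(\theta)c_t,\qquad\text{and hence}\qquad\Phi_t\ge\Phi_{t-1}+u_t-\bar\mu_tc_t.
\end{equation}

\paragraph{Step 2 (A lower bound on the price):}
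We prove by induction that $P_t\le\Phi_t$ and $\lambda_{t+1}\ge\bar\mu_t$ for $t\ge1$. We have $P_0=\Phi_0=0$. If $P_{t-1}\le\Phi_{t-1}$, then \eqref{eq:balance}, \eqref{eq:parts} and \eqref{eq:btl} give
\begin{align*}
(B-c_t)\lambda_{t+1}&=\alpha W_t(\kappa)+\beta\Lambda B-P_{t-1}-u_t\\
&\ge\Phi_t+B\bar\mu_t-\Phi_{t-1}-u_t\ge(B-c_t)\bar\mu_t.
\end{align*}
Thus $\lambda_{t+1}\ge\bar\mu_t$, and then $P_t\le\Phi_{t-1}+u_t-\bar\mu_tc_t\le\Phi_t$. In particular, the oracle is always called with a nonnegative price.

\paragraph{Step 3 (Monotonicity):}
Since $\lambda_{t+1}\ge\mu_t(\kappa)$, inequality \eqref{eq:btl} yields $W_t(\kappa)-W_{t-1}(\kappa)\ge u_t-\lambda_{t+1}c_t$. By \eqref{eq:ruleA},
\[
B(\lambda_{t+1}-\lambda_t)=\alpha\big(W_t(\kappa)-W_{t-1}(\kappa)\big)-(u_t-\lambda_{t+1}c_t)\ge(\alpha-1)(u_t-\lambda_{t+1}c_t).
\]
Adding $(\alpha-1)c_t(\lambda_{t+1}-\lambda_t)$ to both sides gives
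\[
\big(B+(\alpha-1)c_t\big)(\lambda_{t+1}-\lambda_t)\ge(\alpha-1)(u_t-\lambda_tc_t)=(\alpha-1)\,h(x_t,\hat z_t,\lambda_t)\ge0.
\]

\paragraph{Step 4 (The robust loss):}
By Step 3, $h(x_t,\hat z_t,\lambda_{T+1})\le h(x_t,\hat z_t,\lambda_t)=u_t-\lambda_tc_t$, so Lemma~\ref{lem:dual} gives \eqref{eq:cert}. Using $c_t\le D_\cZ^p$,
\[
T\,\cR_\rho(x_{1:T})\le\rho T\lambda_{T+1}+P_T+\sum_{t=1}^T(\lambda_{t+1}-\lambda_t)c_t\le B\lambda_{T+1}+P_T.
\]
The claim follows from \eqref{eq:balance}.\qed

\subsection{Proof of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:ratio}}
We first introduce the instances behind all our adversarial lower bounds. Given $a,d,\varepsilon>0$ and a continuous function $\phi:[0,d]\to\RR_+$, let
\begin{equation}\label{eq:hard}
\cX=[0,1],\qquad\cZ=[0,d]\times[0,a/\varepsilon],\qquad\ell(x,z)=x\,\phi(z^{(1)})+\varepsilon(1-x)z^{(2)}.
\end{equation}
For $\xi\in(0,1]$, the stream $\mathbf z(\xi)$ has $\hat z_t=(0,a/\varepsilon)$ for $t\le\lceil\xi T\rceil$, and $\hat z_t=(0,0)$ afterwards. The decision $x=0$ pays $a$ per round until the change point and is barely affected by perturbations. Indeed, $y-y^p\le1$ for $y\ge0$ implies $h(0,\hat z,\varepsilon)\le\varepsilon\hat z^{(2)}+\varepsilon$. On $\mathbf z(\xi)$, we thus have
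\begin{equation}\label{eq:rent}
F_{\rho'}(0,\varepsilon)\le a\xi+a/T+\varepsilon(1+\rho')\qquad\text{for all }\rho'>0.
\end{equation}
The next lemma gives a condition under which no learner does better on average than paying $a$ per round until the change point.

\begin{lemma}\label{lem:equalizer}
Let $\xi\in(0,1]$ be random, and let $Y:(0,1]\to[0,d]$ be a jointly measurable random function that vanishes on $(\xi,1]$. Suppose that
\[
\int_0^1Y(s)^p\dd s\le\rho\ \text{ almost surely},\qquad\EE\big[\phi(Y(s))\mathbf 1\{s\le\xi\}\big]=a\Pr(\xi\ge s)\ \text{ for almost every }s.
\]
Then, on the stream $\mathbf z(\xi)$, every learner has $\EE[\cR_\rho(x_{1:T})]\ge a\,\EE[\xi]$.
\end{lemma}

\begin{proof}
Fix the learner's randomness, which is independent of $(\xi,Y)$. Let $y(s)$ be its decision in round $\lceil sT\rceil$ on the stream $\mathbf z(1)$. For $s\le\xi$, it makes the same decision in that round on $\mathbf z(\xi)$. Let $\bQ_t$ be the law of $\hat z_t+(Y(s),0)$, with $s$ uniform on $(\frac{t-1}T,\frac tT]$. These laws are feasible in \eqref{eq:robust}. As $\ell\ge0$,
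\[
\cR_\rho(x_{1:T})\ge\int_0^\xi\big[y(s)\phi(Y(s))+a(1-y(s))\big]\dd s=a\xi+\int_0^1y(s)\big(\phi(Y(s))-a\big)\mathbf 1\{s\le\xi\}\dd s.
\]
The last integral has mean zero.
\end{proof}

\paragraph{(i) Upper bound:}
Fix $x\in\cX$ and $0\le\mu\le\Lambda$. For every $j\in[T]$, Lemma~\ref{lem:ogd} and $h\ge0$ give
\[
\sum_{t=j}^T(u_t-\mu c_t)\le\sum_{t=j}^T\big(\ell(x,z_t)-\mu c_t\big)+G_\cX D_\cX\sqrt T\le\sum_{t=1}^Th(x,\hat z_t,\mu)+G_\cX D_\cX\sqrt T.
\]
The right-hand side also bounds the empty sum, so it bounds $S_T(\mu)$. Since $B\ge\rho T$,
\[
W_T(\kappa)\le\kappa B\mu+S_T(\mu)\le\frac B\rho F_{\kappa\rho}(x,\mu)+G_\cX D_\cX\sqrt T.
\]
Minimize over $(x,\mu)$, substitute into Proposition~\ref{prop:price}, and divide by $T$.

\paragraph{(ii) Lower bound:}
We may assume $\Lambda<\infty$, because $V^\infty_{\kappa\rho}\le V^1_{\kappa\rho}$. Take an integer $I>\kappa$ and set $\pi=\kappa/I$. Use \eqref{eq:hard} with $\varepsilon\le\Lambda$ and
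\[
d=(I^2\rho)^{1/p},\qquad a=\pi\Lambda d^p,\qquad\phi(y)=\Lambda\big(d^p+pd^{p-1}(y-d)\big)_+.
\]
The loss is a maximum of two functions that are affine in each argument. Moreover, $\phi(y)\le\Lambda y^p$, with equality at $y=d$.

Let $\nu$ be geometric, with $\Pr(\nu\ge j)=(1-\pi)^{j-1}$ for $j\ge1$. Set
\[
\xi=\min\{\nu/I^2,1\},\qquad Y(s)=d\cdot\mathbf 1\{\lceil sI^2\rceil=\nu\}.
\]
Then $Y$ vanishes beyond $\xi$, and $\int_0^1Y^p\le d^p/I^2=\rho$. For $j=\lceil sI^2\rceil$,
\[
\EE\big[\phi(Y(s))\mathbf 1\{s\le\xi\}\big]=\Lambda d^p\Pr(\nu=j)=a\Pr(\nu\ge j)=a\Pr(\xi\ge s).
\]
For every positive integer $J$, we have $\pi\EE[\min\{\nu,J\}]=1-(1-\pi)^J$. Since $a\xi=\Lambda\rho\pi\min\{\nu,I^2\}$, Lemma~\ref{lem:equalizer} gives
\[
\EE[\cR_\rho(x_{1:T})]\ge\Lambda\rho\big(1-(1-\pi)^{I^2}\big).
\]
On the other hand, $h(1,\hat z_t,\Lambda)=0$ for all $t$, so $F_{\kappa\rho}(1,\Lambda)=\Lambda\rho\pi I$. Together with \eqref{eq:rent}, this shows
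\[
V^\Lambda_{\kappa\rho}\le\Lambda\rho\pi\min\{\nu,I\}+a/T+\varepsilon(1+\kappa\rho).
\]
Therefore
\[
\EE\big[\cR_\rho(x_{1:T})-\alpha V^\Lambda_{\kappa\rho}\big]\ge\Lambda\rho\Big[1-(1-\pi)^{I^2}-\alpha\big(1-(1-\pi)^I\big)\Big]-\alpha\varepsilon(1+\kappa\rho)-\frac{\alpha a}T.
\]
As $I\to\infty$, the bracket tends to $1-\alpha(1-e^{-\kappa})>\beta$. Fix $I$ large and $\varepsilon$ small, independently of $T$. The right-hand side then has a limit larger than $\beta\Lambda\rho$ as $T\to\infty$. The supremum over streams is at least the average over $\xi$, which proves part (ii).

Corollary~\ref{cor:ratio} is the case $\beta=0$ and $\Lambda=\infty$, since $V_{\kappa\rho}\le\max\ell$ uniformly over streams.\qed

\subsection{Proof of Lemma~\ref{lem:radius}}
Let $(\bQ_t)$ be feasible at radius $\rho_2$, and set $s=(\rho_1/\rho_2)^{1/p}$. The images of $\bQ_t$ under $\hat z_t+v\mapsto\hat z_t+sv$ are feasible at radius $\rho_1$. If $p=1$, this map decreases the loss by at most $(1-s)L(x)\norm v$. If $p>1$, concavity along the segment gives
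\[
\ell_k(x,\hat z_t+v)-\ell_k(x,\hat z_t+sv)\le(1-s)\langle\nabla_z\ell_k(x,\hat z_t),v\rangle,
\]
so the loss decreases by at most $(1-s)\max_k\norm{\nabla_z\ell_k(x,\hat z_t)}\,\norm v$. In both cases, H\"older's inequality bounds the average decrease by $(1-s)L(x)\rho_2^{1/p}$.\qed

\subsection{Proof of Lemma~\ref{lem:schedule}}
Write $g(\theta)=N(\theta)-\int_0^\theta\sigma$.

\paragraph{Case 1 ($\bm{p=1}$):}
Here $\theta^\star=2$, $\theta_-=0$, $\theta_+=1$ and $\sigma(\theta)=e^{\min\{\theta,1\}-1}$. Hence $g(\theta)=1/e-(\theta-1)_+$, and all claims follow.

\paragraph{Case 2 ($\bm{p>1}$):}
Let $\sigma_\pm=\sigma(\theta_\pm)$. The first-order condition in \eqref{eq:gamma} gives
\begin{equation}\label{eq:foc}
\sigma_+=(\theta^\star)^{-1/q}=p\omega\big((\theta^\star)^{1/p}-1\big),\qquad\sigma_-=\sigma_+e^{-\omega(\theta^\star-1)}=p\omega\gamma_p.
\end{equation}
The concave function $\psi(y)=y^{1/q}-y$ satisfies $\psi(y)\le(1-y)/p$. It is maximized at $q^{-p}=\theta_-$, where $\theta_-^{1/q}=1/\omega$ and $\psi(\theta_-)=1/(p\omega)$.

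We first check that $\theta_+\le1$. Multiplying the first identity in \eqref{eq:foc} by $(\theta^\star)^{1/q}$ gives $1=-p\omega\psi(\theta^\star)\ge\omega(\theta^\star-1)$. Thus $\theta_+\le(1+1/q)/\omega$. Also, $\log\omega=(p-1)\log q\ge(p-1)(1-1/q)=1/q$, so $\omega\ge1+1/q$.

We now compute $g$ on three intervals.
\begin{itemize}
\item On $[0,\theta_-]$, we have $g=\sigma_-\psi\le\gamma_p$, with equality at $\theta_-$.
\item On $[\theta_-,\theta_+]$, we have $N^q=\theta_-\sigma_-^q+(\sigma^q-\sigma_-^q)/(q\omega)=\theta_-\sigma^q$. Hence $N=\sigma/\omega$ and $N'=\sigma$, so $g=\gamma_p$.
\item For $\theta\ge\theta_+$, put $y=\theta_-+\theta-\theta_+=\theta-\theta^\star+1$. Then $N(\theta)=\sigma_+y^{1/q}$, and in particular $N(\theta^\star)=\sigma_+$. Moreover, $g(\theta)=\gamma_p+\sigma_+\big(\psi(y)-\psi(\theta_-)\big)\le\gamma_p$.
\end{itemize}
This proves the inequality for $\theta\le1$. For $\theta\ge1\ge\theta_+$, we use $\sigma_+\psi(\theta_-)=(\theta^\star)^{1/p}-1$ and the concavity of $\theta^{1/p}$ to obtain
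\[
g(\theta)+\theta^{1/p}-1-\gamma_p=\sigma_+\psi(y)+\theta^{1/p}-(\theta^\star)^{1/p}\le\frac{\sigma_+}p(1-y)+\frac{\sigma_+}p(\theta-\theta^\star)=0.
\]
This proves the inequality for all $\theta\ge0$.\qed

\subsection{Proof of Theorem~\ref{thm:regret}}

\paragraph{(i) Upper bound:}
Let $d_t=\norm{z_t-\hat z_t}$. We claim that, for all $z\in\cZ$,
\begin{equation}\label{eq:tangent}
\ell(x_t,z)\le u_t+p\lambda_td_t^{p-1}\big(\norm{z-\hat z_t}-d_t\big),
\end{equation}
where $d_t^0=1$. For $p=1$, this is the optimality of $z_t$. For $p>1$, compare $z_t$ with $(1-s)z_t+sz$ for $s\in(0,1)$. Concavity of $\ell(x_t,\cdot)$ and the triangle inequality give
\[
(1-s)u_t+s\,\ell(x_t,z)-\lambda_t\big((1-s)d_t+s\norm{z-\hat z_t}\big)^p\le u_t-\lambda_td_t^p.
\]
Subtracting the right-hand side, dividing by $s$ and letting $s\downarrow0$ proves \eqref{eq:tangent}.

Write $\sigma_t=\sigma(b_{t-1})$ and $\Delta_t=b_t-b_{t-1}$, so that $p\lambda_t=Lr\sigma_t/\rho$ and $d_t^p=\rho T\Delta_t$. Let $(\bQ_t)$ be feasible in \eqref{eq:robust}. For $p>1$, H\"older's inequality, the identity $r\rho^{1/q}=\rho$ and the monotonicity of $\sigma$ yield
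\[
\frac1T\sum_{t=1}^Tp\lambda_td_t^{p-1}\EE_{\bQ_t}\norm{z-\hat z_t}\le r\Big(\frac1T\sum_{t=1}^T(p\lambda_t)^qd_t^p\Big)^{1/q}=Lr\Big(\sum_{t=1}^T\sigma_t^q\Delta_t\Big)^{1/q}\le LrN(b_T).
\]
For $p=1$, the left-hand side is at most $\rho\max_t\lambda_t\le LrN(b_T)$. Next, $\frac1T\sum_tp\lambda_td_t^p=Lr\sum_t\sigma_t\Delta_t$, and
\[
\int_0^{b_T}\sigma-\sum_{t=1}^T\sigma_t\Delta_t\le\sum_{t=1}^T\big(\sigma(b_t)-\sigma(b_{t-1})\big)\Delta_t\le\max_t\Delta_t\le\frac{D_\cZ^p}{\rho T}.
\]
Integrating \eqref{eq:tangent} against $\bQ_t$ therefore gives
\[
\cR_\rho(x_{1:T})\le\frac1T\sum_{t=1}^Tu_t+Lr\Big(N(b_T)-\int_0^{b_T}\sigma+\frac{D_\cZ^p}{\rho T}\Big).
\]
The perturbation $(\delta_{z_t})_{t\le T}$ has average transport cost $b_T\rho$. By Lemmas~\ref{lem:ogd} and~\ref{lem:radius} and monotonicity in the radius,
\[
\frac1T\sum_{t=1}^Tu_t\le\cR_{b_T\rho}(x^\star)+\frac{G_\cX D_\cX}{\sqrt T}\le V_\rho+Lr\big(b_T^{1/p}-1\big)_++\frac{G_\cX D_\cX}{\sqrt T}.
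\]
Combining the last two displays with Lemma~\ref{lem:schedule} at $\theta=b_T$ proves part (i).

\paragraph{(ii) Lower bound:}
We may assume $\gamma\ge0$. We use \eqref{eq:hard} with $\phi(y)=Ly$ and $\varepsilon\le L$, so every $\ell(x,\cdot)$ is linear and $L$-Lipschitz. For $p=1$, this is the instance of Theorem~\ref{thm:frontier}(ii) with $\Lambda=L$. The claim then follows from that result with $\alpha=\kappa=1$ and $\beta=\gamma<1/e$, since $V_\rho\le V^L_\rho$.

For $p>1$, set $a=Lr(\theta^\star)^{1/p}$ and $d=qr(\theta^\star)^{1/p}$. Let $E$ be exponential with rate $\omega$, and define
\[
\zeta=\begin{cases}\theta_-+E,&\theta_-+E\le\theta_+,\\ \theta^\star,&\text{otherwise},\end{cases}\qquad U(\theta)=\Big(\frac{\sigma(\theta)}{N(\zeta)}\Big)^{q-1}\mathbf 1\{\theta\le\zeta\}.
\]
We apply Lemma~\ref{lem:equalizer} with $\xi=\zeta/\theta^\star$ and $Y(s)=r(\theta^\star)^{1/p}U(\theta^\star s)$. By Lemma~\ref{lem:schedule} and $\omega^{q-1}=q$, we have $U\le q$, and hence $Y\le d$. Since $(q-1)p=q$,
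\[
\int_0^1Y^p=\rho\int_0^\zeta\frac{\sigma(\theta)^q}{N(\zeta)^q}\dd\theta=\rho.
\]
As $\phi(Y(s))=aU(\theta^\star s)$, it remains to show that $\EE[U(\theta)\mid\zeta\ge\theta]=1$ for $\theta\in(0,\theta^\star]$.
\begin{itemize}
\item If $\theta>\theta_+$, then $\zeta\ge\theta$ forces $\zeta=\theta^\star$, and $U(\theta)=1$ because $N(\theta^\star)=\sigma(\theta_+)$.
\item If $\theta\in[\theta_-,\theta_+]$, put $v=\theta_+-\theta$. Lemma~\ref{lem:schedule} and the memoryless property give
\[
\EE[U(\theta)\mid\zeta\ge\theta]=\int_0^vq\,e^{-\omega(q-1)y}\,\omega e^{-\omega y}\dd y+e^{-\omega(q-1)v}e^{-\omega v}=(1-e^{-q\omega v})+e^{-q\omega v}=1.
\]
\item If $\theta<\theta_-$, then $U(\theta)=U(\theta_-)$ and $\zeta\ge\theta_-$ surely, so the previous case applies.
\end{itemize}
Thus $\EE[\cR_\rho(x_{1:T})]\ge a\,\EE[\xi]$. Since $\cR_\rho(1)\le Lr$, inequality \eqref{eq:rent} gives $V_\rho\le\min\{a\xi,Lr\}+a/T+\varepsilon(1+\rho)$. Finally, $\Pr(\xi=1)=e^{-\omega(\theta^\star-1)}$, so
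\[
\EE[\Reg_T]+\frac aT+\varepsilon(1+\rho)\ge\EE[(a\xi-Lr)_+]\ge e^{-\omega(\theta^\star-1)}\big((\theta^\star)^{1/p}-1\big)Lr=\gamma_pLr.
\]
Choose $\varepsilon$ with $\varepsilon(1+\rho)\le(\gamma_p-\gamma)Lr$ and let $T\to\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:piecewise}}
Let $\mu^\star$ minimize $F_\rho(x^\star,\cdot)$. For $0<\rho'<\rho$, Lemmas~\ref{lem:dual} and~\ref{lem:radius} give
\[
\mu^\star(\rho-\rho')=F_\rho(x^\star,\mu^\star)-F_{\rho'}(x^\star,\mu^\star)\le\cR_\rho(x^\star)-\cR_{\rho'}(x^\star)\le L\big(\rho^{1/p}-(\rho')^{1/p}\big).
\]
Letting $\rho'\uparrow\rho$ shows $\mu^\star\le Lr/(p\rho)=\Lambda$. Hence $V^\Lambda_\rho=V_\rho$, and Theorem~\ref{thm:frontier}(i) gives the upper bound. For the last claim, take $\theta=4/3$ in \eqref{eq:gamma}. Since $\omega\le e$ and $\theta^{1/p}-1\ge(\log\theta)/p$, we get $p\gamma_p\ge e^{-e/3}\log(4/3)>1/9$.\qed

\subsection{Proof of Theorem~\ref{thm:iid}}

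\paragraph{(i) Upper bound:}
Let $M=\max\ell$. Optimal multipliers are at most $M/\rho$, because $F_\rho(x,\mu)\ge\mu\rho$ and $\cR_\rho(x)\le M$. For $y=(x,\mu)\in\cX\times[0,M/\rho]$, the function $f(y,\hat z)=\mu\rho+h(x,\hat z,\mu)$ is convex in $y$ and takes values in $[0,2M]$. With $z=\cO(x,\hat z,\mu)$, a subgradient is $(\partial_x\ell(x,z),\,\rho-\norm{z-\hat z}^p)$. Apply projected subgradient steps for $J$ rounds, with separate constant step sizes for $x$ and $\mu$. As in Lemma~\ref{lem:ogd}, the iterates satisfy
\begin{equation}\label{eq:joint}
\frac1J\sum_{t=1}^Jf(y_t,\hat z_t)\le\min_y\frac1J\sum_{t=1}^Jf(y,\hat z_t)+\frac\Gamma{\sqrt J},\qquad\Gamma:=G_\cX D_\cX+M\max\{1,D_\cZ^p/\rho\}.
\end{equation}
Let $\bar f(y)=\EE[f(y,\hat z)]$ and $f^\star=\min\bar f$. Since $y_t$ is independent of $\hat z_t$, taking expectations in \eqref{eq:joint} with $J=T$ shows that $f^\star\le\EE[V_\rho]+\Gamma/\sqrt T$.

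The learner runs this method for $J=\lceil T^{2/3}\rceil$ rounds, computes the average $(\tilde x,\tilde\mu)$ of the iterates, and plays $\tilde x$ from then on. By \eqref{eq:joint} and Jensen's inequality, $\EE[\bar f(\tilde x,\tilde\mu)]\le f^\star+\Gamma/\sqrt J$. Lemma~\ref{lem:dual} at $\tilde\mu$ gives
\[
\EE[\cR_\rho(x_{1:T})]\le\frac{2MJ}T+\EE[\bar f(\tilde x,\tilde\mu)]\le\EE[V_\rho]+(4M+2\Gamma)T^{-1/3}.
\]

\paragraph{(ii) Lower bound:}
Set $\tau=\lfloor T^{2/3}\rfloor/T\in[\frac12T^{-1/3},\frac12]$, $s=1/16$ and $\Delta=2\tau s/p$. For $\iota\in\{+1,-1\}$, let $\bP_\iota$ be the law on $\{-2r,0\}$ with mean $-r(1-\iota\Delta)$. Let $A$ and $A'$ be the average decisions over the first $\tau T$ rounds and over the remaining rounds, so that $\bar x_T=\tau A+(1-\tau)A'$.

Shift the first $\tau T$ observations up by $r(1+\iota s)^{1/p}$ and the others by $r\big(1-\iota s\tau/(1-\tau)\big)^{1/p}$. The shifted points lie in $\cZ$, and the average transport cost is $\rho$. Since $(1+y)^{1/p}\ge1+(y-y^2)/p$ for $|y|\le1/2$,
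\[
\cR_\rho(x_{1:T})\ge2r+\frac1T\sum_{t=1}^Tx_t\hat z_t+r\bar x_T+\frac{r\Delta}2\big(\iota(A-A')-2s\big).
\]
As $x_t$ is independent of $\hat z_t$, the second and third terms together have mean $\iota r\Delta\,\EE_\iota[\bar x_T]$. The decisions $0$ and $1$ show that $\EE_+[V_\rho]\le2r$ and $\EE_-[V_\rho]\le2r-r\Delta$. Using $\bar x_T\ge A'/2$ and $1-\bar x_T\ge(1-A')/2$, we get
\[
\EE_+[\Reg_T]\ge\frac{r\Delta}2\big(\EE_+[A]-2s\big),\qquad\EE_-[\Reg_T]\ge\frac{r\Delta}2\big(1-\EE_-[A]-2s\big).
\]
The variable $A\in[0,1]$ depends on the data only through the first $\tau T$ observations. The Kullback--Leibler divergence between $\bP_+$ and $\bP_-$ is $\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2$. Since $\Delta\le\tau/8$ and $\tau^3T\le1$, Pinsker's inequality gives $\EE_-[A]-\EE_+[A]\le\sqrt{2\tau T\Delta^2}\le1/4$. The two expected regrets thus sum to at least $r\Delta/4$. One of them is at least $r\Delta/8\ge rT^{-1/3}/(128p)$.\qed

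\subsection{Proof of Proposition~\ref{prop:both}}
Take an integer $I$ with $I^{1/p}>8\alpha^2$. Use \eqref{eq:hard} with $\phi(y)=y$, $a=2\alpha r$, $d=rI^{1/p}$ and $\varepsilon(1+\rho)=a/I$. Suppose, for a contradiction, that $\EE[\cR_\rho(x_{1:T})]\le\alpha V_\rho+o(1)$ on the streams $\mathbf z(1)$ and $\mathbf z(1/I)$.

On the constant stream $\mathbf z(1)$, we have $V_\rho\le\cR_\rho(1)\le r$. Shifting every observation by $(r,0)$ shows that both $\cR_\rho(x_{1:T})$ and $\cR_\rho(\bar x_T)$ are at least $r\bar x_T+a(1-\bar x_T)$. Let $T=IJ$ with $J\to\infty$, and let $A$ be the average of the first $J$ decisions on this stream. In case (a), $(a-r)\EE[1-\bar x_T]\to0$, and $1-A\le I(1-\bar x_T)$ gives $\EE[A]\to1$. In case (b), the first $J$ decisions are those made at horizon $J$, so $a\,\EE[1-A]\le\alpha r+o(1)$. In both cases, $\EE[A]\ge1/2-o(1)$.

The learner makes the same first $J$ decisions on $\mathbf z(1/I)$. Shifting those $J$ observations by $(d,0)$ has average transport cost $\rho$. Hence
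\[
\EE[\cR_\rho(x_{1:T})]\ge\frac{d\,\EE[A]}I\ge\frac{rI^{1/p}}{2I}-o(1),
\]
whereas \eqref{eq:rent} gives $\alpha V_\rho\le2\alpha a/I+o(1)=4\alpha^2r/I+o(1)$. This contradicts the choice of $I$.\qed

\end{document}
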